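# How Many State-Observation Examples Does a Filter Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Monte Carlo filtering was designed for state-space models whose transition model is known and whose observation model is seen only through $n$ state-observation examples. We determine how large $n$ must be when the transition model is accurate, as in robot localization with odometry, so that the optimal filter has a long memory $\tau$.

First, we find the minimax localization error along every path, up to constants. For evenly spread paths, the accuracy of the optimal filter is attainable within a constant factor exactly when a tube around the last $\tau$ states contains order $\tau$ examples.

Second, for random controls and process noise $\sigma=1/\tau$, we construct a kernel filter whose relative entropy from the optimal filter is at most
$$\tfrac12\log\det\big(I+\mathcal I^{-1/2}/(n\sigma)\big)+o(1),$$
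and we prove that this is minimax optimal. The result holds for every aperiodic observation model with finite Fisher information $\mathcal I$. Thus $n\gg\tau$ is necessary and sufficient to learn the optimal filter, whatever the dimensions of the state and the observation.

## 1 Introduction

In many filtering problems the motion of the state is well understood and the sensor is not. A mobile robot has good odometry, but there is no usable formula for the distribution of its camera image given its position. Kanagawa et al. (2014) proposed the kernel Monte Carlo filter for this situation. It combines the known transition model with kernel embeddings learned from examples $(X_1,Z_1),\dots,(X_n,Z_n)$. In their experiments it localized a robot more accurately than a baseline that ignores the motion.

Two basic questions remain. How many examples are needed to perform as well as a filter that knows the sensor? How much does the known motion help in learning?

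We answer both in the regime where filtering matters most. If the process noise has size $\sigma\ll1$, the optimal filter combines about $\tau=1/\sigma$ observations, and its squared error is of order $1/\tau$. Learning a $\beta$-smooth sensor to that accuracy at a point of a $d$-dimensional state space costs $\tau^{1+d/(2\beta)}$ examples. We show that a motionless robot must pay this cost, and that a moving robot pays less:

- **Every path (Theorem 1).** The minimax error is determined by one count, the overlap between the path and the examples. A robot that sweeps a $\kappa$-dimensional set needs order $\tau^{1+(d-\kappa)/(2\beta)}$ examples. The result is nonasymptotic and allows nonlinear dynamics.
- **Random controls (Theorem 2).** The curse of dimensionality disappears from the rate, and we obtain the exact asymptotic cost of not knowing the sensor. No source condition, Hölder condition or bound on the likelihood is needed. The cost is the same as if the sensor were known up to a translation.

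Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 constructs two filters, and Section 5 states their optimality. Section 6 gives examples. All proofs are in the supplementary materials at the end.

## 2 Related Work

Vlassis, Terwijn, and Kröse (2002) and Ferris, Hähnel, and Fox (2006) insert a learned sensor into a particle filter. Kanagawa et al. (2014) use Kernel Bayes' rule (Fukumizu, Song, and Gretton 2013) and analyze one prediction step. Their journal paper (2016) proves consistency of the whole filter under smoothness assumptions. Xu et al. (2022) give an importance-weighted version of the Bayes update.

Time-uniform bounds for approximate models are available under strong mixing (Le Gland and Oudjane 2004; Cantelobre et al. 2024). In our regime the mixing constant is exponentially small in $\sigma^{-2}$. We know of no earlier result that determines the dependence of $n$ on the memory or on the path.

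In localization, matching sequences of images is an established practice (Milford and Wyeth 2012), and Behboodi, Lemic, and Wolisz (2016) treat fingerprinting as hypothesis testing. The closest precedent for Theorem 1 is Chen and Gao (2026). They obtain the minimax rate $n^{-\beta/(2\beta+d-\kappa)}$ for integrals of a regression function over a $\kappa$-dimensional submanifold. Here the set is an arbitrary finite path whose position is the unknown. Our first algorithm uses pairwise tests (Birgé 1983; Yatracos 1985) in a coarse-to-fine search (cf. Neykov 2023).

Theorem 2 is a filtering counterpart of adaptive estimation of a two-sample shift (Stein 1956; Beran 1974; Bickel 1982). For known additive observation noise, Goggin (1992) showed that a Kalman filter applied to scores is asymptotically optimal. We also use minimum distance estimation with kernel embeddings (Briol et al. 2019), kernel score estimation (Hyvärinen 2005; Zhou, Shi, and Zhu 2020), and a posterior Cramér–Rao recursion (Tichavský, Muravchik, and Nehorai 1998).

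## 3 Kernel Embeddings and Setting

The state space is the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$, with distance $|x-x'|$. The observation space $\mathcal Z$ is any standard Borel space. Let $k_{\mathcal Z}$ be a measurable kernel with $k_{\mathcal Z}(z,z)\le1$, separable reproducing kernel Hilbert space (RKHS) $\mathcal H_{\mathcal Z}$, and feature map $\psi$. We assume that it is characteristic: the embedding $\int\psi\,dP$ determines the probability $P$.

A *sensor* is a Markov kernel $G(dz|x)$. Its embedding is
$$m(x)=\int\psi(z)\,G(dz|x)\in\mathcal H_{\mathcal Z}.$$
The states $x_0,x_1,\dots$ follow a known transition model, which may depend on controls. Given the states, the observations $z_t\sim G(\cdot|x_t)$, $t\ge1$, are independent.

The $n\ge2$ examples are i.i.d. with law $Q(dx,dz)=dx\,G(dz|x)$, and are independent of the test run. The same examples are used at all times.

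For Theorem 1 we consider a window of $w$ steps, relabelled $1,\dots,w$, with unknown start $x_0=\theta$. Fix $\beta>1$ and $L,\Lambda\ge1$.

**Assumption 1.** The Hölder norm $\|m\|_{C^\beta}$ is at most $L$, and
$$L^{-1}|x-x'|\le\|m(x)-m(x')\|\le L|x-x'|.$$

**Assumption 2.** There are known maps $F_1,\dots,F_w:\mathcal X\to\mathcal X$ with
$$\Lambda^{-1}|x-x'|\le|F_sx-F_sx'|\le\Lambda|x-x'|.$$

Typically $F_s$ is the transition model run for $s$ steps without noise. We call $(F_s\theta)_{s\le w}$ the *nominal path*, and $\Delta=\max_s|x_s-F_s\theta|$ the *drift*.

For $h\in\{1,\frac12,\frac14,\dots\}$, partition $\mathcal X$ into boxes $B$ of side $h$. Let $N_B(\theta)$ be the number of steps that the nominal path spends in $B$. Define the **overlap**
$$M(\theta,h)=\sum_B\min\{N_B(\theta),\,nh^d\}.\tag{1}$$
Each box contributes the smaller of its number of test observations and its expected number of examples. Put
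$$h(\theta)=\min\{h\text{ dyadic}: M(\theta,h)\ge h^{-2\beta}\},\qquad \varepsilon(\theta)=h(\theta)^\beta.\tag{2}$$
The minimum exists because $M(\theta,1)\ge1$ and $M\le w$.

For Theorem 2 we replace Assumptions 1 and 2 by the following.

**Assumption 3.**

(i) The transition model is
$$x_t=x_{t-1}+u_t+\sigma v_t.\tag{3}$$
The start $x_0$ is uniform, the $v_t$ are standard Gaussian, and the observed controls $u_t$ have a common fixed density. All these variables are independent.

(ii) We have $G(dz|x)=g(x,z)\nu(dz)$ for a $\sigma$-finite $\nu$, and $\sqrt g$ has a weak $x$-gradient in $L^2(dx\otimes\nu)$.

(iii) The sensor is *aperiodic*: if $(X,Z)\sim Q$ and $a\ne0$ in $\mathcal X$, then $(X+a,Z)$ does not have law $Q$.

The score and the Fisher information are $\ell=\nabla_xg/g$ and $\mathcal I=\mathbf E_Q[\ell\ell^\top]$. Lemma 2 shows that $\mathcal I$ is positive definite. Assumption 3 allows distinct places to look exactly alike.

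## 4 Two Kernel Filters

### A Filter for Arbitrary Paths

**Training Step.** Split the examples into two halves. Let $\tilde m(x)$ be the average of $\Phi(x-X_i)\psi(Z_i)$ over the first half, where $\Phi$ is a Fejér kernel of fixed order. Let $\hat m_h(x)$ be the average of $K_h(x-X_i)\psi(Z_i)$ over the second half. Here $K_h=h^{-d}K(\cdot/h)$, and $K$ is bounded and supported in $[-\frac14,\frac14]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$.

**Comparison Step.** For a candidate start $p$, give step $s$ the weight
$$a_s(p)=\frac{\min\{1,\,nh^d/N_B(p)\}}{M(p,h)},\qquad B\ni F_sp.\tag{4}$$
The weights sum to one. They discount a place once it has been observed more often in the test run than in training.

Let $f_s(p,q)$ be the unit vector along $\tilde m(F_sq)-\tilde m(F_sp)$, or zero if this difference vanishes. The evidence for $q$ against $p$ is
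$$S_h(p,q)=\sum_{s=1}^w a_s(p)\,\big\langle f_s(p,q),\ \psi(z_s)-\hat m_h(F_sp)\big\rangle.\tag{5}$$

**Algorithm 1.** Let $r_j=2^{-j}\sqrt d$, and let $\bar j$ be the first index with $r_{\bar j}^2\le1/w$. Fix a maximal $\eta r_j$-separated set $\mathcal N_j\subset\mathcal X$. Let $h_j$ be the largest dyadic number with $h_j^\beta\le\eta r_j$.

1. Choose any $p_0\in\mathcal X$.
2. For $j=0,\dots,\bar j-1$, set $p_{j+1}=\arg\min_p\max_qS_{h_j}(p,q)$. Both $p$ and $q$ range over the points of $\mathcal N_j$ within $2r_j$ of $p_j$.
3. Output $\hat x_w=F_wp_{\bar j}$.

**Hyperparameters.** The constant $\eta$ and the order of $\Phi$ depend only on $d,\beta,L,\Lambda$. There are $O(\log 2w)$ rounds, each with a bounded number of candidates.

### An Efficient Filter for Random Controls

Let $k_{\mathcal X}$ be a wrapped Gaussian kernel. Let $\phi(x,z)$ be the feature map of $k_{\mathcal X}\otimes(1+k_{\mathcal Z})$, with RKHS $\mathcal H$. Define
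$$\mu=\mathbf E_Q\phi,\qquad T=\mathbf E_Q[\phi\otimes\phi],\qquad D=\mathbf E_Q\nabla_x\phi:\mathbb R^d\to\mathcal H.$$
Let $\hat\mu,\hat T,\hat D$ be the corresponding averages over the examples. Put
$$\delta^2=\sigma+1/n,\qquad\lambda=1/\log(1/\delta),\qquad w=\lceil\sigma^{-1}\log(1/\sigma)\rceil.$$

**Algorithm 2.** Sums over $j$ run from $0$ to $w-1$.

1. *Training.* Compute
$$\hat R=-\hat D^*(\hat T+\lambda)^{-1},\qquad\hat{\mathcal I}=-\hat R\hat D+\delta I,\qquad W=\hat{\mathcal I}^{-1}\hat R.$$
Let $A_j$ be the matrices $\exp(-j\sigma\hat{\mathcal I}^{1/2})$, multiplied by the inverse of their sum, so that $\sum_jA_j=I$.
2. *Alignment.* At time $t\ge w$, put $\gamma_j=u_t+\dots+u_{t-j+1}$, with $\gamma_0=0$, and choose
$$\tilde x\in\arg\min_p\Big\|\frac1w\sum_j\phi(p-\gamma_j,z_{t-j})-\hat\mu\Big\|.$$
3. *Correction.* Set
$$\hat x_t=\tilde x+\sum_jA_jW\big(\phi(\tilde x-\gamma_j,z_{t-j})-\hat\mu\big).\tag{6}$$
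4. *Output.* Return the wrapped Gaussian density $\hat\pi_t$ with mean $\hat x_t$ and covariance $\hat\Sigma=\sigma\hat{\mathcal I}^{-1/2}+\hat{\mathcal I}^{-1}/n$.

The function $\hat R\phi$ estimates the score, and may converge arbitrarily slowly. This is harmless because (6) compares averages of the same function over two samples with the same marginal law. Both algorithms can be evaluated through Gram matrices, using derivatives of $k_{\mathcal X}$ in the second case.

## 5 Theoretical Analysis

**Theorem 1.** *Let Assumption 2 hold. There are constants $C,c>0$, depending only on $d,\beta,L,\Lambda$, with the following properties.*

*(a) For every start $\theta$ and every sensor satisfying Assumption 1, Algorithm 1 satisfies*
$$\mathbf E_{G,\theta}|\hat x_w-x_w|^2\le C\big(\varepsilon(\theta)^2+\mathbf E_\theta\Delta^2\big).$$

*(b) Suppose that the transition model is invariant under translations in some direction, that $\mathcal Z$ has at least $2d+1$ points, and that $L\ge L_0(d,\beta,k_{\mathcal Z})$. For every $\theta$ with $\mathbf E_\theta\Delta^2\le\Lambda h(\theta)^2$, there are a start $\theta'$ and sensors $G,G'$ satisfying Assumption 1 such that every estimator based on the examples and $z_{1:w}$ obeys*
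$$\max\left\{\frac{\mathbf E_{G,\theta}|\hat x_w-x_w|^2}{\varepsilon(\theta)^2},\ \frac{\mathbf E_{G',\theta'}|\hat x_w-x_w|^2}{\varepsilon(\theta')^2}\right\}\ge c.$$

We always have $1/w\le\varepsilon(\theta)^2\le h(\theta)^2$. The two bounds therefore match, path by path and without logarithmic factors, whenever $\mathbf E\Delta^2\le\Lambda/w$. This covers every window length for exact odometry, and windows up to length $1/\sigma$ in model (3). The invariance in (b) expresses that odometry measures only relative motion.

We next pass to runs of unlimited length. Say that a filter *tracks with constant $A$* if
$$\mathbf E|\hat x_t-x_t|^2\le A/\min(t,\tau)$$
for all $t\ge1$, all starts, and all sensors satisfying Assumption 1. In model (3) with $\tau\asymp1/\sigma$, knowing a sensor of finite Fisher information does not allow a better order (Supplement E).

**Corollary 1.** *Suppose that Assumption 2 and the bound $\mathbf E_\theta\Delta^2\le\Lambda/\tau$ hold for every window of $\tau$ steps and every start. Let $h$ be the largest dyadic number with $h^{2\beta}\le1/\tau$. Suppose that, for some $V>0$, each of these nominal paths visits boxes of total volume at most $\Lambda V$ and spends at most $\Lambda\tau h^d/V$ steps in any one box.*

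*If $nV\ge\tau$, then Algorithm 1, applied to the last $\min(t,\tau)$ steps, tracks with a constant depending only on $d,\beta,L,\Lambda$. Conversely, under the hypotheses of Theorem 1(b), tracking with constant $A$ requires $nV\ge c_A\tau$, where $c_A>0$ depends only on $A,d,\beta,L,\Lambda$.*

Here $V$ is the volume of a tube around the path, up to constants. The tube must therefore hold about as many examples as the optimal filter remembers observations.

The second theorem concerns the whole posterior $\pi_t=p(x_t|z_{1:t},u_{1:t})$. Let $G_a(\cdot|x)=G(\cdot|x-a)$, and put
$$\Sigma=\sigma\,\mathcal I^{-1/2}+\frac1n\,\mathcal I^{-1},\qquad\Gamma=\frac12\log\det\Big(I+\frac{\mathcal I^{-1/2}}{n\sigma}\Big).$$

**Theorem 2.** *Fix a sensor and a control distribution satisfying Assumption 3. Let $\sigma\to0$ and $n\to\infty$ in any manner. The following hold uniformly in $t\ge\lceil\sigma^{-1}\log(1/\sigma)\rceil$.*

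*(a) Under $G$, and uniformly over its translates, Algorithm 2 satisfies*
$$\mathbf E\,\mathrm{KL}(\pi_t\|\hat\pi_t)\le\Gamma+o(1),\qquad\mathbf E|\hat x_t-x_t|^2\le(1+o(1))\operatorname{tr}\Sigma.$$

*(b) Every filter, including one that is told the family $\{G_a\}$, satisfies*
$$\int\mathbf E_{G_a}\mathrm{KL}(\pi_t\|\hat\pi_t)\,da\ge\Gamma-o(1),\qquad\int\mathbf E_{G_a}|\hat x_t-x_t|^2da\ge(1-o(1))\operatorname{tr}\Sigma.$$

*(c) With the sensor known, the least mean squared error is $(1+o(1))\,\sigma\operatorname{tr}\mathcal I^{-1/2}$.*

*In particular, the optimal filter can be learned in relative entropy if and only if $n\sigma\to\infty$.*

The unknown sensor thus adds exactly $\mathcal I^{-1}/n$ to the leading error covariance. Since (b) is uniform in $t$, no amount of unlabelled data removes this term.

In Theorem 1 the unfavorable sensor may depend on the path. In Theorem 2 the sensor is fixed before the controls are drawn, which is why finite Fisher information suffices in every dimension. The $o(1)$ terms depend on the sensor and on the control distribution.

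## 6 Examples

**Odometry.** Model (3) with arbitrary fixed controls satisfies Assumption 2, with translations as the maps $F_s$. Doob's inequality gives $\mathbf E\Delta^2\le4d\sigma^2w$. Corollary 1 with $\tau=1/\sigma$ yields the following.

| Motion during $\tau$ steps | Necessary and sufficient order of $n$ |
|---|---|
| None | $\tau^{1+d/(2\beta)}$ |
| One lap of a coordinate circle | $\tau^{1+(d-1)/(2\beta)}$ |
| Even sweep of a $\kappa$-dimensional coordinate subtorus, $\kappa\le2\beta$ | $\tau^{1+(d-\kappa)/(2\beta)}$ |
| Even sweep of $\mathcal X$, when $d\le2\beta$ | $\tau$ |

**A Fixed Route.** Suppose that odometry is exact, and that the robot stays on a route and returns infinitely often near each of its points. As $w\to\infty$, the overlap becomes comparable to $n$ times the volume of the route's $h$-neighborhood. If that volume is of order $h^{d-\kappa}$, the limiting minimax squared error is of order $n^{-2\beta/(2\beta+d-\kappa)}$. The route need not be a manifold, and $\kappa$ need not be an integer.

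**Estimates Restricted to Training States.** The robot experiment of Kanagawa et al. (2014) reports the training state of largest weight. Some example lies within $r$ of $x_t$ with probability at most $Cnr^d$. Hence any rule that returns a training state has squared error at least $cn^{-2/d}$, and needs order $\tau^{d/2}$ examples to track. For $d\ge3$ this is polynomially more than Algorithm 2 needs.

## 7 Conclusions

With accurate dynamics, the number of examples that a filter needs is set by its memory and by the volume that the state explores. Under random controls, an entirely unknown sensor costs asymptotically as much as $d$ unknown parameters.

The results assume a torus, uniformly sampled training states and small drift. The upper bounds are for the two filters above, and we make no optimality claim for the original kernel Monte Carlo recursion. The lower bound in Corollary 1 comes from the first $\tau$ steps. For general noisy paths, we have not determined how much revisiting places can help at much later times.

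## Supplementary Materials

### A. Properties of the Overlap

**Lemma 1.**

*(i) For $h\le\frac12$, $M(\theta,h)\le M(\theta,2h)\le2^dM(\theta,h)$.*

*(ii) If $\max_s|F_s\theta-F_s\theta'|\le bh$, then $M(\theta',h)\le(2b+3)^dM(\theta,h)$.*

*Proof.* If $N_i$ are the counts in the $2^d$ children of a box, then for $a=nh^d$,
$$\sum_i\min(N_i,a)\le\min\Big(\sum_iN_i,\,2^da\Big)\le2^d\sum_i\min(N_i,a).$$
This gives (i).

For (ii), $N_B(\theta')$ is at most the sum of $N_{B'}(\theta)$ over the boxes $B'$ whose indices differ from those of $B$ by at most $b+1$. Each box has at most $(2b+3)^d$ such neighbors. Apply the subadditivity of $\min(\cdot,a)$ and sum over $B$. ∎

By (i) and the minimality in (2),
$$\varepsilon(\theta)^{-2}\le M(\theta,h(\theta))\le2^{d+2\beta}\varepsilon(\theta)^{-2}.\tag{7}$$
Since $M\le\min(n,w)$, we also have $\varepsilon(\theta)^2\ge1/\min(n,w)$.

### B. Proof of Theorem 1(a)

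Write $\varepsilon=\varepsilon(\theta)$.

**Step 1: the test directions.** The gradients of the functions in Assumption 1 share a modulus of continuity. We can therefore fix the order of $\Phi$ so that $\Phi*m-m$ is $1/(8L)$-Lipschitz.

The difference $\tilde m-\Phi*m$ is a trigonometric polynomial with a fixed number of coefficients, each of second moment at most $C/n$. By Chebyshev's inequality, $\tilde m-m$ is $1/(4L)$-Lipschitz outside an event of probability $C/n\le C\varepsilon^2$. That event contributes at most $C\varepsilon^2$ to the risk.

Outside that event, for $p\ne q$, put $y=m(F_sq)-m(F_sp)$ and $\tilde y=\tilde m(F_sq)-\tilde m(F_sp)$. Then
$$\langle f_s(p,q),y\rangle\ge\|y\|-2\|y-\tilde y\|\ge\frac{|p-q|}{2L\Lambda}.\tag{8}$$

**Step 2: concentration.** Fix $p,q,h$ and write $M=M(p,h)$. Condition on the state path and on the first half of the examples. Taylor's formula gives $\sup_x\|\mathbf E\hat m_h(x)-m(x)\|\le Ch^\beta$. Hence
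$$S_h(p,q)=\sum_sa_s\langle f_s,\,m(x_s)-m(F_sp)\rangle+O(h^\beta)+\xi_h(p,q),\tag{9}$$
where $\xi_h$ is $S_h$ minus its conditional mean.

By (4), $a_s\le1/M$, so $\sum_sa_s^2\le1/M$. Hoeffding's inequality therefore controls the contribution of the test observations to $\xi_h$.

Each of the $n_2\ge n/2$ examples in the second half contributes, before centering,
$$Y_i=-\frac1{n_2}\sum_sa_sK_h(F_sp-X_i)\langle f_s,\psi(Z_i)\rangle.$$
By (4), each box carries total weight at most $nh^d/M$. The support of $K_h(\cdot-X_i)$ meets at most $2^d$ boxes. Thus $|Y_i|\le C/M$. Also $\mathbf E|Y_i|\le C/n_2$, so $\sum_i\mathbf EY_i^2\le C/M$. The inequalities of Hoeffding and Bernstein give
$$\Pr(|\xi_h(p,q)|>u)\le4\exp(-cMu^2),\qquad0<u\le1.\tag{10}$$

**Step 3: one round.** Let $E_j$ be the event that $|\xi_{h_j}(p,q)|\le\eta r_j$ for all $p,q\in\mathcal N_j$ within $3r_j$ of $\theta$. This is a deterministic set of at most $(1+6/\eta)^{2d}$ pairs.

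Suppose that (8) and $E_j$ hold, that $\Delta\le\eta r_j$, and that $|p_j-\theta|\le r_j$. All candidates in round $j$ then lie within $3r_j$ of $\theta$, and one of them, $p^*$, lies within $\eta r_j$ of $\theta$. We have $|x_s-F_sp^*|\le(1+\Lambda)\eta r_j$. By (9), for all candidates $p,q$,
$$\Big|S_{h_j}(p,q)-\sum_sa_s(p)\langle f_s(p,q),\,m(F_sp^*)-m(F_sp)\rangle\Big|\le C_0\eta r_j,$$
where $C_0$ does not depend on $\eta$.

In particular $\max_qS_{h_j}(p^*,q)\le C_0\eta r_j$. The choice of $p_{j+1}$ and (8) give
$$\frac{|p_{j+1}-p^*|}{2L\Lambda}-C_0\eta r_j\le S_{h_j}(p_{j+1},p^*)\le C_0\eta r_j.$$
Fix $\eta\le d^{-1/2}$ with $(4L\Lambda C_0+1)\eta\le\frac12$. Then $|p_{j+1}-\theta|\le r_{j+1}$.

**Step 4: all rounds.** Let $j^*$ be the first $j<\bar j$ for which $E_j$ fails or $\Delta>\eta r_j$. Put $j^*=\bar j$ if there is none. When (8) holds, induction gives $|p_{j^*}-\theta|\le r_{j^*}$. The later rounds move the estimate by at most $4r_{j^*}$ in total. Therefore
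$$|p_{\bar j}-\theta|^2\le25r_{j^*}^2\le25\Big(\frac1w+\frac{\Delta^2}{\eta^2}+\sum_jr_j^2\,1_{E_j^c}\Big).$$

The terms with $\eta r_j<\varepsilon$ sum to at most $C\varepsilon^2$.

If $\eta r_j\ge\varepsilon$, then $h_j\ge h(\theta)$, so $M(\theta,h_j)\ge\varepsilon^{-2}$. Since $h_j\ge\eta r_j/2$, Lemma 1(ii) gives $M(p,h_j)\ge c\varepsilon^{-2}$ whenever $|p-\theta|\le3r_j$. By (10),
$$\Pr(E_j^c)\le C\exp(-cr_j^2/\varepsilon^2).$$
As the $r_j$ are geometric, these terms also have total expectation at most $C\varepsilon^2$.

Finally, $|\hat x_w-x_w|\le\Lambda|p_{\bar j}-\theta|+\Delta$. ∎

### C. Proofs of Theorem 1(b) and Corollary 1

The idea is to shift the path, and to shift the sensor with it wherever test observations outnumber examples.

**A base sensor.** Choose $2d+1$ points of $\mathcal Z$. Let $G(\cdot|x)$ give $2d$ of them the probabilities
$$\frac{1+\cos(2\pi x^{(i)})/(4d)}{2d+1},\qquad\frac{1+\sin(2\pi x^{(i)})/(4d)}{2d+1},\qquad i=1,\dots,d,$$
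and give the remaining mass to the last point. All these probabilities are smooth and bounded below, so
$$\mathrm{KL}\big(G(\cdot|x)\,\|\,G(\cdot|x')\big)\le C|x-x'|^2.\tag{11}$$
The features of the chosen points are affinely independent, because the kernel is characteristic. Hence $m$ is smooth and bi-Lipschitz.

**The alternative.** Write $h=h(\theta)$ and $\varepsilon=h^\beta$, and put $b=1+2\sqrt\Lambda$. Call a box *heavy* if $N_B(\theta)>nh^d$, and let $H$ be the number of heavy boxes.

Mollify, at scale $h$, the indicator of the $(b+1)h$-neighborhood of the heavy boxes. This gives $\chi:\mathcal X\to[0,1]$ such that:

- $\chi=1$ within distance $bh$ of the heavy boxes;
- the support of $\chi$ has volume at most $CHh^d$;
- $\|\chi\|_{C^\beta}\le Ch^{-\beta}$.

Let $\omega$ be a unit vector in the direction of invariance. With $\alpha=c_1\varepsilon$, define
$$\theta'=\theta+\alpha\omega,\qquad G'(\cdot|x)=G(\cdot\,|\,x-\alpha\chi(x)\omega).$$
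For small $c_1$, both the Hölder norm and the Lipschitz constant of $\alpha\chi$ are at most $\frac12$. Both sensors then satisfy Assumption 1 for $L\ge L_0$.

By Lemma 1(ii), $M(\theta',h)\ge c\varepsilon^{-2}$. Monotonicity of $M$ in $h$ then gives $\varepsilon(\theta')\le C\varepsilon$.

**Indistinguishability.** By invariance, we can couple the two runs so that their states are $x_s$ and $x_s+\alpha\omega$. By Markov's inequality, $\Delta\le(b-1)h$ with probability at least $\frac34$. Condition on any such path.

If $F_s\theta$ lies in a heavy box, then $\chi(x_s+\alpha\omega)=1$, so $z_s$ has the same law in both runs. By (11), every other step contributes at most $C\alpha^2$ to the relative entropy. Each example contributes at most $C\alpha^2Hh^d$. The total is at most
$$C\alpha^2\Big(\sum_{B\text{ not heavy}}N_B(\theta)+Hnh^d\Big)=C\alpha^2M(\theta,h)\le C'c_1^2,$$
where the last step uses (7).

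Choose $c_1<\frac12$ so that this is at most $\frac12$. By Pinsker's inequality, the two conditional laws of the data are within $\frac12$ in total variation. The two targets are at distance $\alpha$, so the two squared losses always sum to at least $\alpha^2/2$. The conditional risks therefore sum to at least $\alpha^2/4$, and the unconditional risks to at least $3\alpha^2/16$. This proves (b). ∎

*Proof of Corollary 1.* Let $w=\min(t,\tau)$. If $nV\ge\tau$, then $nh^d\ge N_B/\Lambda$ for every box, so $M(\theta,h)\ge w/\Lambda$. Since $h^{2\beta}\le\Lambda/w$, monotonicity gives $\varepsilon(\theta)^2\le4^\beta\Lambda/w$. Apply Theorem 1(a) conditionally on $x_{t-w}$.

Conversely, apply Theorem 1(b) at $t=\tau$. It gives a start $\theta$ with $\varepsilon(\theta)^2\le A/(c\tau)$, and hence $h(\theta)\le C_Ah$. By (7) and Lemma 1(i),
$$c\tau/A\le M(\theta,h(\theta))\le C_A'M(\theta,h)\le C_A'\Lambda nV.\qquad∎$$

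### D. Analysis of Algorithm 2

Constants may now depend on the sensor, the kernels and the control distribution.

The feature map $\phi$ is bounded and has bounded $x$-derivatives of all orders. Translations act unitarily on $\mathcal H$ by $U_a\phi(x,z)=\phi(x+a,z)$. All bounds below are therefore the same for every translate of $G$. Integration by parts on the torus gives
$$\mathbf E_Q[\ell\,|\,X]=0,\qquad D=-\mathbf E_Q[\phi\,\ell^\top].\tag{12}$$
Put $R=-D^*(T+\lambda)^{-1}$, $\ell_\lambda=R\phi$ and $\mathcal I_\lambda=-RD$.

**Lemma 2.** *We have $\|U_a\mu-\mu\|\ge c|a|$ for all $a\in\mathcal X$, and $\mathcal I$ is positive definite. As $\lambda\to0$, $\ell_\lambda\to\ell$ in $L^2(Q)$ and $\mathcal I_\lambda\to\mathcal I$.*

*Proof.* We first show that embedding by $\phi$ is injective on finite signed measures. Suppose $\int\phi\,d\rho=0$. For each trigonometric polynomial $f$, the measure $\int f(x)\rho(dx,\cdot)$ has zero mass and zero $k_{\mathcal Z}$-embedding, so it vanishes. Uniqueness of Fourier coefficients gives $\rho=0$.

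Aperiodicity now gives $U_a\mu\ne\mu$ for $a\ne0$. If $Dy=0$ for some $y\in\mathbb R^d$, then $\frac{d}{ds}U_{sy}\mu=U_{sy}Dy=0$, which forces $y=0$. Thus $D$ is injective. The first claim follows by differentiability near zero and by compactness away from zero. By (12), injectivity of $D$ also shows that $\mathcal I$ is positive definite.

Let $\iota:\mathcal H\to L^2(Q)$ be the inclusion. Then $T=\iota^*\iota$, and $\iota^*$ is injective by the first paragraph. By (12), coordinatewise,
$$\ell_\lambda=\iota\iota^*(\iota\iota^*+\lambda)^{-1}\ell.$$
This tends to $\ell$ by the spectral theorem. Finally, $\mathcal I_\lambda=\mathbf E_Q[\ell_\lambda\ell^\top]\to\mathcal I$. ∎

We use the following consequence of Pinelis (1994). Martingale differences $d_s$ in a Hilbert space satisfy
$$\Big\|\sum_sd_s\Big\|_{L^p}\le C_p\Big(\sum_s\|d_s\|_\infty^2\Big)^{1/2},\qquad p<\infty.\tag{13}$$

**Lemma 3.** *Condition on all the noises $v_s$. Let $f_s$ be finitely many Hilbert-valued functions with $\mathbf E_Qf_s=0$, and let $Y=\sum_sf_s(x_s,z_s)$. Then*
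$$\|Y\|_{L^p}\le C_p\Big(\sum_s\|f_s\|_\infty^2\Big)^{1/2},\qquad\|Y\|_{L^2}\le C\Big(\sum_s\|f_s\|_{L^2(Q)}^2\Big)^{1/2}.$$

*Proof.* The density of $u_1+u_2$ is bounded below on some open set. Since the torus is compact and connected, the density of some finite sum of controls is bounded below everywhere. Hence convolution with the law of $u_1+\dots+u_k$ has norm at most $C\varrho^k$, for some $\varrho<1$, on mean-zero functions in both $L^2$ and $L^\infty$.

Let $\mathcal F_s=\sigma(x_0,u_{1:s},z_{1:s})$ for $s\ge0$, and let $\mathcal F_s$ be trivial for $s<0$. Given the noises, each $(x_s,z_s)$ has law $Q$. Thus $f_s(x_s,z_s)=\sum_{k\ge0}d_{s,k}$, where
$$d_{s,k}=\mathbf E[f_s(x_s,z_s)|\mathcal F_{s-k}]-\mathbf E[f_s(x_s,z_s)|\mathcal F_{s-k-1}].$$
In either norm, $\|d_{s,k}\|\le C\varrho^k\|f_s\|$. For fixed $k$, the $d_{s,k}$ are martingale differences. Apply (13) or orthogonality, and sum over $k$. ∎

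**Proposition 1.** *Uniformly in $t\ge w$, Algorithm 2 satisfies*
$$\mathbf E|\hat x_t-x_t|^2\le(1+o(1))\operatorname{tr}\Sigma,\qquad\mathbf E[-\log\hat\pi_t(x_t)]\le\tfrac12\log\det(2\pi e\Sigma)+o(1).$$

*Proof.* Write $\tilde O(\delta^k)$ for a variable whose $L^p$ norm is at most $C_p\delta^k\lambda^{-C_p}$ for every finite $p$, uniformly in $t$ and $j$. Such bounds multiply, by Hölder's inequality. Note that $\tilde O(\delta^2)$ is $o(\delta)$ in $L^2$, and that the eigenvalues of $\Sigma$ are of order $\delta^2$.

**Step 1: training.** By (13), the errors of $\hat\mu$, $\hat T$ and $\hat D$ are $\tilde O(\delta)$, with operators measured in Hilbert–Schmidt norm. By the resolvent identity, so are $\hat R-R$ and $\hat{\mathcal I}-\mathcal I_\lambda$. Hence the event
$$\Omega=\{\|\hat{\mathcal I}-\mathcal I_\lambda\|\le\lambda\}$$
has $\Pr(\Omega^c)=O(\delta^{10})$. It depends only on the examples.

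We always have $\delta I\preceq\hat{\mathcal I}\preceq(C/\lambda)I$, and therefore $-\log\hat\pi_t\le C\delta^{-3}$. Thus $\Omega^c$ is negligible for both claims, and we work on $\Omega$.

On $\Omega$, $\hat{\mathcal I}\to\mathcal I$ uniformly and $\|A_j\|\le C\sigma\exp(-cj\sigma)$. With $W_0=\mathcal I_\lambda^{-1}R$, we have
$$W-W_0=\tilde O(\delta),\qquad W_0D=-I,\qquad\|W\|\le C/\lambda.\tag{14}$$

**Step 2: alignment.** Put $b_j=\sigma(v_t+\dots+v_{t-j+1})$, so that $x_t-\gamma_j=x_{t-j}+b_j$. Since $\sigma^2w\le C\delta^2\log(1/\delta)$, we have $b_j=\tilde O(\delta)$. By Lemma 3,
$$\bar\mu:=\frac1w\sum_j\phi(x_t-\gamma_j,z_{t-j})=\mu+\tilde O(\delta).$$

The alignment objective at $p=x_t+a$ is $\|U_a\bar\mu-\hat\mu\|$. It differs from $\|U_a\mu-\mu\|$ by at most $\|\bar\mu-\mu\|+\|\hat\mu-\mu\|$. By Lemma 2, a shortest lift $\tilde e\in\mathbb R^d$ of $\tilde x-x_t$ is $\tilde O(\delta)$.

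**Step 3: correction.** Put
$$\xi_j=\phi(x_{t-j},z_{t-j})-\mu,\qquad\zeta_j=\nabla_x\phi(x_{t-j},z_{t-j})-D.$$
By (6) and Taylor's formula, $\hat x_t-x_t$ has the lift
$$\mathcal E=\tilde e+\sum_jA_jW\Big[\xi_j-(\hat\mu-\mu)+(D+\zeta_j)(b_j+\tilde e)+O(|b_j+\tilde e|^2)\Big].$$

Apply Lemma 3 conditionally on the examples and the noises, using $\sum_j\|A_j\|^2\le C\sigma$. This gives
$$\sum_jA_jW\zeta_j=\tilde O(\delta),\qquad\sum_jA_jW\zeta_jb_j=\tilde O(\delta^2),\qquad\sum_jA_j(W-W_0)\xi_j=\tilde O(\delta^2).$$
By (14) and $\sum_jA_j=I$, the term $\tilde e$ cancels to first order:
$$\mathcal E=-\sum_jA_jb_j+\sum_jA_jW_0\xi_j-W_0(\hat\mu-\mu)+\tilde O(\delta^2).$$

By Lemma 2, the centered function $W_0(\phi-\mu)$ tends to $\mathcal I^{-1}\ell$ in $L^2(Q)$. The second bound of Lemma 3 and the independence of the examples therefore give
$$\mathcal E=-\sum_jA_jb_j+\sum_jA_j\mathcal I^{-1}\ell(x_{t-j},z_{t-j})-\frac1n\sum_i\mathcal I^{-1}\ell(X_i,Z_i)+o_{L^2}(\delta).\tag{15}$$

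**Step 4: covariance.** By (12), the test scores are independent and centered given the states, noises and examples. Given the examples, the first two terms of (15) are therefore centered and uncorrelated.

On an eigenspace of $\hat{\mathcal I}$ with eigenvalue $r^2$, the matrix $A_j$ acts as the scalar
$$\alpha_j=\frac{q^j(1-q)}{1-q^w},\qquad q=\exp(-\sigma r).$$
Since $q^w\to0$,
$$\sigma^2\sum_{i\ge1}\Big(\sum_{j\ge i}\alpha_j\Big)^2\le(1+o(1))\frac{\sigma}{2r},\qquad\frac1{r^2}\sum_j\alpha_j^2=(1+o(1))\frac\sigma{2r}.$$
As $\hat{\mathcal I}\to\mathcal I$, each of the first two terms has conditional covariance at most $(1+o(1))\sigma\mathcal I^{-1/2}/2$. The third term has second moment matrix $\mathcal I^{-1}/n$. Hence
$$\mathbf E[\mathcal E\mathcal E^\top1_\Omega]\preceq(1+o(1))\Sigma.$$
This proves the first claim.

A wrapped density dominates each of its summands, so
$$-\log\hat\pi_t(x_t)\le\tfrac12\log\det(2\pi\hat\Sigma)+\tfrac12\mathcal E^\top\hat\Sigma^{-1}\mathcal E.$$
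On $\Omega$, $\Sigma^{-1}\hat\Sigma\to I$ uniformly. Taking expectations proves the second claim. ∎

### E. Information Bounds and Proof of Theorem 2

Let $Y$ take values in $\mathcal X$, and let $p$ be its conditional density given data $\mathcal D$, with $\sqrt p$ in the Sobolev space $H^1$. Define
$$S=\nabla\log p(Y),\qquad J(Y|\mathcal D)=\mathbf E[SS^\top],\qquad\mathrm{Ent}(Y|\mathcal D)=-\mathbf E\log p(Y).$$
We use Stam's inequality in matrix form (Dembo, Cover, and Thomas 1991). A density on $\mathbb R^d$ with finite variance and finite Fisher information matrix $J$ has entropy at least $\frac12\log\det(2\pi eJ^{-1})$.

**Lemma 4.** *Let $P,P'$ be positive definite, and suppose $J(Y|\mathcal D)\preceq P^{-1}$.*

*(i) If $(Y',\mathcal D')$ is independent of $(Y,\mathcal D)$ and $J(Y'|\mathcal D')\preceq P'^{-1}$, then $J(Y+Y'|\mathcal D,\mathcal D')\preceq(P+P')^{-1}$.*

*(ii) Every estimator $\hat Y$ based on $\mathcal D$ satisfies $\mathbf E|\hat Y-Y|^2\ge\operatorname{tr}P/(1+4\pi^2\operatorname{tr}P)$.*

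*(iii) As $\|P\|\to0$, $\mathrm{Ent}(Y|\mathcal D)\ge\frac12\log\det(2\pi eP)-o(1)$, where the $o(1)$ depends only on $\|P\|$ and $d$.*

*Proof.* (i) By integration by parts, the score of the sum is the conditional expectation of either $S$ or $S'$, given the sum and the data. It is therefore also the conditional expectation of $(P+P')^{-1}(PS+P'S')$. This vector has second moment matrix at most $(P+P')^{-1}$.

(ii) Let $r=\mathbf E|\hat Y-Y|^2$, and let $f$ have coordinates $\sin(2\pi(Y-\hat Y)_i)/(2\pi)$. Then $\mathbf E|f|^2\le r$. Integration by parts gives
$$-\mathbf E[fS^\top]=\mathbf E\operatorname{diag}\big(\cos2\pi(Y-\hat Y)_i\big)\succeq(1-2\pi^2r)I.$$
Hence
$$0\le\mathbf E|f+PS|^2\le r-2(1-2\pi^2r)\operatorname{tr}P+\operatorname{tr}P,$$
which rearranges to the claim.

(iii) We lift the density to $\mathbb R^d$. Let $\rho=1_{[0,1]^d}*N(0,\eta^2I)$. Its integer translates sum to one, and $J(\rho)\preceq\eta^{-2}I$. By dominated convergence, $\mathrm{Ent}(\rho)\to0$ as $\eta\to0$.

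For each $a\in\mathcal X$, the function $y\mapsto p(y+a)\rho(y)$ is a probability density on $\mathbb R^d$. Average over a uniform $a$ and over the data. The mean entropy is $\mathrm{Ent}(Y|\mathcal D)+\mathrm{Ent}(\rho)$. The mean Fisher information is $J(Y|\mathcal D)+J(\rho)$, since the cross terms vanish by $\int\nabla p=0$.

Stam's inequality and Jensen's inequality give
$$\mathrm{Ent}(Y|\mathcal D)\ge\tfrac12\log\det(2\pi eP)-\tfrac12\log\det(I+P/\eta^2)-\mathrm{Ent}(\rho).$$
Take $\eta=\|P\|^{1/4}$. ∎

**The known sensor.** Let $J_t=J(x_t|z_{1:t},u_{1:t})$, so that $J_0=0$. The predictive density is smooth and positive, and Bayes' rule adds $\ell(x_t,z_t)$ to its score. By (12), the two scores are uncorrelated. Since $x_t$ is uniform, the update adds exactly $\mathcal I$ to the information.

Put $P=(\mathcal I^{1/2}/\sigma+\mathcal I)^{-1}$. Checking each eigenvalue shows that $P+\sigma^2I\succeq\sigma\mathcal I^{-1/2}$. The wrapped noise has information at most $\sigma^{-2}I$. If $J_{t-1}\preceq P^{-1}$, then Lemma 4(i) gives
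$$J_t\preceq(P+\sigma^2I)^{-1}+\mathcal I\preceq P^{-1}.\tag{16}$$
So $J_t\preceq P^{-1}$ for all $t$.

Adding independent noise cannot increase the information, so also $J_t\preceq t\mathcal I$. Both bounds hold for any fixed controls. With Lemma 4(ii), they give the benchmark $c/\min(t,1/\sigma)$ quoted before Corollary 1.

We have $P=\sigma\mathcal I^{-1/2}+O(\sigma^2)$, so Lemma 4 bounds the error and the entropy of the optimal filter from below. For matching upper bounds, apply Proposition 1 with $\lceil\sigma^{-2}\rceil$ auxiliary examples. These are independent of the run, so the resulting filter cannot beat the optimal one in squared or logarithmic loss. This proves Theorem 2(c), and shows that, uniformly in $t\ge w$,
$$H_t:=\mathrm{Ent}(x_t|z_{1:t},u_{1:t})=\tfrac12\log\det(2\pi e\,\sigma\mathcal I^{-1/2})+o(1).\tag{17}$$

**Proof of Theorem 2(a).** The examples are independent of the run. Hence every filter satisfies
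$$\mathbf E\,\mathrm{KL}(\pi_t\|\hat\pi_t)=\mathbf E[-\log\hat\pi_t(x_t)]-H_t.\tag{18}$$
Moreover,
$$\tfrac12\log\det\Sigma-\tfrac12\log\det(\sigma\mathcal I^{-1/2})=\Gamma.$$
Part (a) follows from Proposition 1 and (17).

**Proof of Theorem 2(b).** Draw $a$ uniformly from $\mathcal X$, and generate all data with the sensor $G_a$. Put $y_t=x_t-a$. Because $x_0$ is uniform, the process $(y_t,u_t,z_t)$ is independent of $a$ and the examples, and it follows the model with sensor $G$. By (16), $J(y_t|z_{1:t},u_{1:t})\preceq P^{-1}$.

The posterior density of $a$ given the examples is proportional to $\prod_ig(X_i-a,Z_i)$. Its square root is almost surely in $H^1$, by Fubini's theorem in the variables $(a,X_1,\dots,X_n)$. Its score is $-\sum_i\ell(X_i-a,Z_i)$, a sum of independent centered terms. Its information is therefore $n\mathcal I$.

Apply Lemma 4(i) to $x_t=y_t+a$:
$$J(x_t\mid\text{examples},z_{1:t},u_{1:t})\preceq(P+\mathcal I^{-1}/n)^{-1}.$$
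Here $P+\mathcal I^{-1}/n=\Sigma+o(\delta^2)$. Lemma 4(ii) gives the lower bound on the squared error.

By Lemma 4(iii) and Gibbs' inequality, every filter has average logarithmic loss at least $\frac12\log\det(2\pi e\Sigma)-o(1)$. The entropy $H_t$ is the same under every $G_a$. Equations (17) and (18) now give the lower bound $\Gamma-o(1)$. ∎
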